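# Updating Probabilities Almost Consistently: Sharp Bounds for Continuous Entropies on Finite Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study updating on finite spaces by continuous entropies that have a unique maximum on every closed convex set containing a strictly positive distribution. No functional form is assumed, and no consistency axiom is assumed to hold exactly. We measure three worst-case violations in total variation: of coordinate invariance, of consistency for subsystems known to be independent, and of marginal consistency for subsystems believed to be independent. Their sum is at least the worst-case distance from the method of Maximum relative Entropy (ME), and the constant one is optimal. For coordinate invariant entropies there is a dichotomy: the distance from ME is either the largest possible or at most the third violation alone.

## 1 Introduction

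The standard argument for the ME method is that its rivals are inconsistent. The purpose of this paper is to determine how inconsistent they must be.

Caticha and Giffin [1] distinguish two axioms for independent subsystems. In the old axiom [2, 3] the subsystems are *believed* to be independent: the prior factorizes, correlated posteriors are allowed to compete, and the product must win. In their new axiom the subsystems are *known* to be independent, and only products compete. The new axiom is weaker. As Karbelkar [4] and Uffink [5] observed, it is satisfied by a whole family of $\eta$-entropies, and [1] appeals to experiment to select $\eta=0$.

Many exact characterizations are now available. Paris and Vencovská [6], Csiszár [7], and Trésor, van de Laar and de Vries [8] characterize the ME rule. Wilming, Gallego and Eisert [9] characterize the numerical values of relative entropy, and Mu, Pomatto, Strack and Tamuz [10] those of mixtures of Rényi divergences. Jizba and Korbel [11] split the old axiom into marginal consistency, a version of the irrelevant information principle of [6], and the disputed demand that the posterior factorize. None of these results excludes an entropy that violates the axioms imperceptibly and yet draws conclusions very different from ME. The stability theory of information measures [12] concerns functional equations for the values of an entropy, and does not control its maximizers.

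Our main result is the lower bound

$$\gamma+\varepsilon+\delta\ \ge\ d .$$

Here $d$ is the worst-case distance from ME over all finite problems. The numbers $\gamma$, $\varepsilon$ and $\delta$ are the worst-case violations of coordinate invariance, of the new axiom, and of the marginal part of the old axiom. The entropy need only be continuous with unique maxima, and it may change arbitrarily from one state space to another. We also show that $\varepsilon$ can be deleted from the bound whenever $2\gamma+\varepsilon+\delta<1$.

Our second objective is to show that this cannot be improved. Equality is attained at every distance $d$, and no term can be deleted in general. In particular, some entropies at the largest possible distance from ME obey the full old axiom to any prescribed accuracy. Thus, although the old axiom implies the new one, its approximate version places no bound on the violation of the new one.

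The proof of the lower bound uses the large-sample theorem of [10] and adapts the linear-functional argument given there. The idea that correlations with an auxiliary system can suppress all Rényi orders except one comes from the theory of catalysis [13].

## 2 Entropies and the violation of their axioms

All state spaces are finite and all priors are positive, meaning that they have no zero entries. A *constraint* is a closed convex set of distributions with at least one positive member. Distances are in total variation, $\|P-P'\|=\frac12\sum_x|P(x)-P'(x)|\le1$. We write $1_x$ for a point mass and $u_N$ for the uniform distribution on $\{1,\dots,N\}$.

An *entropy* assigns to each state space a function $S[P,q]$. We work with $F=-S$ and make two standing assumptions:

* $F$ takes values in $(-\infty,+\infty]$, is jointly continuous in $(P,q)$, and is finite for positive $P$.
* $F(\cdot,q)$ has a unique minimizer $U(q,C)$ on every constraint $C$.

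By compactness, $U$ is then continuous in $q$ and, for the Hausdorff metric, in $C$.

The ME posterior $U_0(q,C)$ minimizes $K(P,q)=\sum P\log(P/q)$, and it is always positive. We omit the prior from the notation when it is clear. The distance from ME is

$$d=\sup\|U(q,C)-U_0(q,C)\| .$$

This supremum, and the three below, run over all spaces, priors and constraints.

**Coordinate invariance.** *Relabeling or subdividing states should not affect the inference.*

A *refinement* is a map $\varphi:Y\to X$ that carries a prior $q'$ to the prior $q$. It lifts distributions by $\varphi^*P(y)=q'(y)P(\varphi y)/q(\varphi y)$, and this lift is an affine isometry. The violation is

$$\gamma=\sup\|U(q',\varphi^*C)-\varphi^*U(q,C)\| .$$

**Known independence.** *Including a second system that is known to be independent should not affect the inference.*

The second system has a prior $s$ and a prescribed positive posterior $r$. With $C\otimes r=\{P\otimes r:P\in C\}$, the violation is

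$$\varepsilon=\sup\|U(q\otimes s,C\otimes r)-U(q,C)\otimes r\| .$$

**Believed independence.** *Including a second system that is independent in the prior should not affect the inference about the first.*

Let $C\wedge r$ consist of all joint distributions $\pi$ whose first marginal $\pi_X$ lies in $C$ and whose second marginal is $r$. The violation is

$$\delta=\sup\|U(q\otimes s,C\wedge r)_X-U(q,C)\| .$$

Correlations in the joint posterior are not counted as a violation.

ME has $\gamma=\varepsilon=\delta=0$. Indeed, $K$ is unchanged by lifts, and $K(\pi,q\otimes s)\ge K(\pi_X,q)+K(r,s)$ with equality only for products. The triangle inequality therefore gives $\gamma,\varepsilon,\delta\le2d$ for every entropy. Our results go in the other direction.

**Theorem 1.** *Under the standing assumptions, $d\le\gamma+\varepsilon+\delta$.*

**Theorem 2.** *Under the standing assumptions, if $d+\gamma<1$ then $d\le\gamma+\delta$.*

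By Theorem 1, the hypothesis of Theorem 2 holds whenever $2\gamma+\varepsilon+\delta<1$. For a coordinate invariant entropy ($\gamma=0$) we obtain the dichotomy: either $d=1$, or $d\le\delta\le2d$.

## 3 The lower bounds

### 3.1 Removing the dependence on coordinates

We shall chain together an unbounded number of comparisons, so errors must not accumulate. The two lemmas below turn approximate information about the position of a minimum into exact inequalities.

**Lemma 1.** *On a nondegenerate segment that is a constraint, the value of $F$ at an interior point is strictly less than the larger endpoint value. Consequently $F$ increases strictly as one moves away from its minimizer on the segment.*

#### Proof

Otherwise $F$ attains its maximum on the segment at an interior point $V$. All interior points are positive, so every nondegenerate subsegment is a constraint, and by uniqueness $F$ is constant on none of them. Thus $F$ takes a value below $F(V)$ on each side of $V$. Choose a level above these two values and below $F(V)$. The component containing $V$ of the set where $F$ exceeds this level is an open interval. Both its endpoints minimize $F$ on its closure, which contradicts uniqueness. ∎

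Call $q$ *rational* if its entries are rational. If $Nq$ has integer entries, define

$$f_N(P,q)=\max_\varphi F(\varphi^*P,u_N),$$

where the maximum runs over all refinements from $(\{1,\dots,N\},u_N)$ to $(X,q)$. Each use of $f_N$ will involve finitely many rational priors, and $N$ will be a common denominator for them.

**Lemma 2.** *(a) If $P$ is positive and a Markov kernel $T$ carries the rational prior $q$ to the rational prior $q'$, then $f_N(TP,q')\le f_N(P,q)$.*

*(b) Let $q$ be rational, let the segment $\Sigma$ be a constraint, and put $V=U(q,\Sigma)$. If $P\in\Sigma$ is positive, $\hat P$ lies strictly between $V$ and $P$, and $\|\hat P-V\|>\gamma$, then $f_N(\hat P,q)<f_N(P,q)$.*

#### Proof

(a) Take refinements $\varphi$ for $q$ and $\varphi'$ for $q'$. Apply $\varphi$, then $T$, and then spread the result uniformly over the fibers of $\varphi'$. This kernel is doubly stochastic and carries $\varphi^*P$ to $\varphi'^*TP$. By Birkhoff's theorem, $\varphi'^*TP$ is a convex combination of permutations of $\varphi^*P$. Each of these is a lift of $P$, so Lemma 1 gives $F(\varphi'^*TP,u_N)\le f_N(P,q)$.

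(b) For each $\varphi$, the minimizer of $F(\varphi^*\cdot,u_N)$ on $\Sigma$ is within $\gamma$ of $V$. Hence $\hat P$ lies strictly between that minimizer and $P$. Apply Lemma 1 and maximize over $\varphi$. ∎

By (a), $f_N$ is unchanged when we reorder subsystems or adjoin an independent subsystem distributed according to its prior.

### 3.2 Subsystems known to be independent

Here we show that the posterior always lies close to distributions favored by one fixed mixture of Rényi divergences. For positive $P$ and $q$ put

$$R_\alpha(P,q)=c_\alpha\log\sum P^\alpha q^{1-\alpha},\qquad c_\alpha=\begin{cases}1/(\alpha-1),&\alpha\ge1/2,\\-1/\alpha,&\alpha\le1/2.\end{cases}$$

This extends continuously to $\alpha\in[-\infty,\infty]$, with

$$R_1=K(P,q),\quad R_0=K(q,P),\quad R_\infty=\log\max\frac Pq,\quad R_{-\infty}=\log\max\frac qP .$$

Each $R_\alpha$ is additive on products, does not increase under Markov kernels, and lies between $0$ and $\max|\log(P/q)|$. We use the following case of Theorem 1 of [10].

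> If $P,P',q$ are positive and $R_\alpha(P',q)>R_\alpha(P,q)$ for all $\alpha\in[-\infty,\infty]$, then for all large $n$ some Markov kernel fixes $q^{\otimes n}$ and carries $P'^{\otimes n}$ to $P^{\otimes n}$.

The inequalities at $\alpha=\pm\infty$ supply the genericity assumption made there.

**Lemma 3.** *There is a probability measure $\mu$ on $[-\infty,\infty]$ for which $D=\int R_\alpha\,d\mu$ has the following property. Let $\gamma+\varepsilon<\rho\le1$, let $q$ be rational, and let $P$ be a positive member of a constraint $C$. Then some $\hat P\in C$ satisfies*

$$\hat P\ge\rho P,\qquad\|\hat P-U(q,C)\|\le\rho,\qquad D(\hat P,q)\le D(P,q).$$

#### Proof

Call $(P,\hat P,q)$ a *step* if $q$ is rational, $P$ is a positive member of some constraint $C$, and $\hat P$ lies strictly between $U(q,C)$ and $P$ at distance greater than $\gamma+\varepsilon$ from $U(q,C)$.

The segment $\Sigma$ from $U(q,C)$ to $P$ has minimizer $U(q,C)$. The minimizer on $\Sigma\otimes r$ is therefore within $\varepsilon$ of $U(q,C)\otimes r$. By Lemma 2(b), every step satisfies

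$$f_N(\hat P\otimes r,q\otimes s)<f_N(P\otimes r,q\otimes s)\tag{1}$$

for all positive $r$ and rational $s$.

Consider the convex cone in $C([-\infty,\infty])$ generated by the functions $\alpha\mapsto R_\alpha(P,q)-R_\alpha(\hat P,q)$ of all steps. Suppose it contains a function that is everywhere negative. By compactness we may perturb its coefficients to be rational, and then rescale them to be integers. Taking tensor products of the steps with these multiplicities gives $\Pi$, $\hat\Pi$ and a rational prior with $R_\alpha(\hat\Pi)>R_\alpha(\Pi)$ for every $\alpha$.

The quoted theorem and Lemma 2(a) give $f_N(\Pi^{\otimes n})\le f_N(\hat\Pi^{\otimes n})$ for some $n$. But replacing the factors one at a time and using (1) gives the opposite strict inequality.

The cone is thus disjoint from the open cone of everywhere negative functions. The Hahn–Banach and Riesz theorems provide a probability measure $\mu$ that is nonnegative on it. This means that $D(\hat P,q)\le D(P,q)$ for every step.

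Finally, if $\|P-U(q,C)\|\le\rho$, take $\hat P=P$. Otherwise take the point of $\Sigma$ at distance $\rho$ from $U(q,C)$. It defines a step, and it gives $P$ a weight of at least $\rho$. ∎

### 3.3 Subsystems believed to be independent

Theorem 1 is trivial if $\gamma+\varepsilon+\delta\ge1$. In this subsection we assume the contrary and fix $\rho$ with

$$\gamma+\varepsilon<\rho<1-\delta .$$

Write $D=D_-+wK+D_+$, where $w=\mu(\{1\})$ and $D_-$ and $D_+$ collect the orders $\alpha<1$ and $\alpha>1$.

These three parts can be separated by a second system with three states $z\in\{-,0,+\}$. For a positive joint distribution $\pi(x,z)=r_zA_z(x)$ with second marginal $r$, put

$$G(\pi)=D_-(A_-,q)+w\sum_z r_zK(A_z,q)+D_+(A_+,q).$$

**Lemma 4.** *If $q$ is rational and $\pi\in C\wedge r$ is positive, then some positive $\hat\pi\in C\wedge r$ satisfies*

$$G(\hat\pi)\le G(\pi),\qquad\|\hat\pi_X-U(q,C)\|\le\rho+\delta .$$

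#### Proof

Give the second system the prior $s_\kappa\propto(1,\kappa,\kappa^2)$, with $\kappa\to0$ through rationals. For finite $\alpha\ne0,1$,

$$R_\alpha(\pi,q\otimes s_\kappa)-R_\alpha(r,s_\kappa)=c_\alpha\log\sum_z\omega_z\,e^{R_\alpha(A_z)/c_\alpha},\tag{2}$$

where $\omega$ is the probability vector proportional to $r_z^\alpha s_\kappa(z)^{1-\alpha}$. As $\kappa\to0$, $\omega$ concentrates on $z=-$ if $\alpha<1$ and on $z=+$ if $\alpha>1$. The difference on the left of (2) therefore tends to $R_\alpha(A_-)$ or $R_\alpha(A_+)$, respectively.

The same limits hold at $\alpha=\pm\infty$, directly from the definitions, and at $\alpha=0$, where the difference is $\sum_z s_\kappa(z)R_0(A_z)$. At $\alpha=1$ the difference equals $\sum_zr_zK(A_z)$.

In every case the difference lies between $0$ and $\max_{x,z}|\log(A_z(x)/q(x))|$. The limits persist if $\pi$ is replaced by distributions $\pi^\kappa$ with second marginal $r$ that converge to a positive $\hat\pi$. Dominated convergence then gives

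$$D(\pi^\kappa,q\otimes s_\kappa)-D(r,s_\kappa)\longrightarrow G(\hat\pi).\tag{3}$$

Apply Lemma 3 to $\pi$ with the prior $q\otimes s_\kappa$. It gives $\pi^\kappa\in C\wedge r$ with $\pi^\kappa\ge\rho\pi$ and $D(\pi^\kappa)\le D(\pi)$. By the definition of $\delta$, the first marginal of $\pi^\kappa$ is within $\rho+\delta$ of $U(q,C)$. Pass to a convergent subsequence, whose limit $\hat\pi$ is positive. Now use (3) for this subsequence and for the constant sequence $\pi$. ∎

Next we show that the logarithmic entropy must be present in the mixture.

**Lemma 5.** *Every $\mu$ with the property in Lemma 3 has $w>0$.*

#### Proof

Suppose $w=0$. Choose $k$ with $1-3/k>\rho+\delta$, and let $q$ be uniform on the $n=2k$ states $a_1,\dots,a_k,b_1,\dots,b_k$. We construct a single constraint $C$ such that, for every $j$, the posterior $U(q,C)$ is within $\rho+\delta$ of a distribution with mass at least $1-2/k$ on $b_j$. The posterior then gives more than $1/k$ to each $b_j$, which is impossible.

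Put

$$m_j=\theta(4n)^j,\qquad Q(a_j)=\frac{m_j}{2n},\qquad Q(b_j)=2m_k,$$

with $\theta>0$ so small that the total mass $|Q|$ is at most $1/(2k)$. For numbers $0\le\beta_j<Q(a_j)$, let $C$ be the convex hull of the distributions

$$P^j=Q+\beta_j1_{a_j}+(1-|Q|-\beta_j)1_{b_j},\qquad j=1,\dots,k .$$

Note that $P^j(b_j)\ge1-1/k$.

*Case 1: $\mu$ is concentrated at $-\infty$.* Take all $\beta_j=0$. Here $D(P)=-\log(n\min P)$, and throughout $C$ the smallest entry is at $a_1$. Perturb the vertex $P^j$ alone by moving a small mass from $b_j$ to $a_1$. It becomes the unique minimizer of $D$ on the perturbed hull, so by Lemma 3 it is within $\rho$ of the posterior for that hull. Letting the perturbation vanish gives $\|U(q,C)-P^j\|\le\rho$, as required.

*Case 2: $\mu$ is not concentrated at $-\infty$.* Since $w=0$, one of $D_-,D_+$ gives positive weight to orders other than $-\infty$. Call it $H$.

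For $y\in(0,1/n)^j$, let $A[y]$ give mass $y_i$ to $a_i$ for $i\le j$ and spread the remainder evenly over the other states. Put $h_j(y)=H(A[y])$. Increasing $y_i$ transfers mass from the largest entries to a smaller one. This strictly lowers $R_\alpha$ for $\alpha>-\infty$ and does not raise $R_{-\infty}$. Thus the continuous function $h_j$ decreases strictly in each variable. Averaging the other entries cannot increase $H$, so for positive $A$,

$$A(a_i)\le y_i\ \text{ for all }i\le j\quad\Longrightarrow\quad H(A)\ge h_j(y).\tag{4}$$

A point $P=\sum_it_iP^i$ of $C$ has $P(a_i)=Q(a_i)+t_i\beta_i<m_i/n$. Hence

$$y^j(P)=\big(P(a_1),\dots,P(a_j)\big)/m_j$$

lies in $(0,1/n)^j$. Choose positive $\beta_k,\beta_{k-1},\dots,\beta_1$, in this order, so that for every $j$

$$h_j(y^j(P))\le h_j(y^j(P^j))\quad\Longrightarrow\quad t_j>1-1/k.\tag{5}$$

To see that this is possible, fix $\beta_j$. If $\beta_1=\dots=\beta_{j-1}=0$, then $t_j\le1-1/k$ makes $h_j(y^j(P))$ exceed $h_j(y^j(P^j))$ by a fixed positive amount. By continuity it still exceeds it when $\beta_1,\dots,\beta_{j-1}$ are small enough.

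Fix $j$ and a small $\tau>0$, and build a joint distribution $\pi$ with first marginal $P^j$ as follows.

* The state $z$ belonging to $H$ has mass $m_j$ and conditional distribution $A[(1-\tau)y^j(P^j)]$.
* The opposite extreme state has a sufficiently small mass and conditional distribution $q$.
* The middle state receives the remainder of $P^j$.

The remainder is positive, because a fraction $\tau$ of $P^j$ was left at $a_1,\dots,a_j$ and $P^j\ge2m_j$ elsewhere. Since $w=0$, we have $G(\pi)=h_j((1-\tau)y^j(P^j))$.

Lemma 4 provides $\hat\pi$, whose first marginal $\hat P\in C$ is within $\rho+\delta$ of $U(q,C)$. Its conditional distribution at the state belonging to $H$ is at most $\hat P/m_j$. By (4),

$$h_j(y^j(\hat P))\le G(\hat\pi)\le h_j((1-\tau)y^j(P^j)).$$

Let $\tau\to0$ and take a limit point of $\hat P$. By (5), it has mass at least $(1-1/k)^2\ge1-2/k$ on $b_j$. ∎

#### Proof of Theorem 1

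Let $q$ be rational and $p=U_0(q,C)$. For small $\theta>0$ take

$$r=(\theta,1-2\theta,\theta),\qquad A_\pm=q,\qquad A_0=\frac{p-2\theta q}{1-2\theta}.$$

This defines a positive $\pi\in C\wedge r$ with $G(\pi)=w(1-2\theta)K(A_0)$. For the $\hat\pi$ of Lemma 4, convexity of $K$ gives $wK(\hat\pi_X)\le G(\hat\pi)$. Since $w>0$,

$$K(\hat\pi_X)\le(1-2\theta)K(A_0)\longrightarrow K(p)\qquad(\theta\to0).$$

But $\hat\pi_X\in C$, and $p$ is the unique minimizer of $K$ on $C$. Hence $\hat\pi_X\to p$, and $\|p-U(q,C)\|\le\rho+\delta$. Let $\rho$ decrease to $\gamma+\varepsilon$, and extend to all priors by continuity. ∎

### 3.4 Many identical subsystems

We now prove Theorem 2. Given a counterexample, we take many copies of the system and construct a cycle of distributions along which $f_N$ decreases. The axiom of known independence is not used.

#### Proof of Theorem 2

Suppose $d+\gamma<1$ and $d>\gamma+\delta$. By continuity there are a rational $q$ and a constraint $C$ for which $V=U(q,C)$ and $p=U_0(q,C)$ are more than $\gamma+\delta$ apart. On the segment $\Sigma=[V,p]$ choose an interior point $P$ with $\|P-V\|>\gamma+\delta$. Then $U(q,\Sigma)=V$ and $K(p)<K(P)$.

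*Changing one marginal.* Let $\sigma$ be a positive joint distribution with marginals $p$ and $r$, and let $s$ be rational. Put $W=U(q\otimes s,\Sigma\wedge r)$. Its marginal $W_X\in\Sigma$ is within $\delta$ of $V$. Hence the segment $[W,\sigma]$ has an interior point $\hat\sigma$ with marginals $P$ and $r$, and

$$\|\hat\sigma-W\|\ge\|P-W_X\|>\gamma .$$

Since $W$ is the minimizer on this segment, Lemma 2(b) gives $f_N(\hat\sigma)<f_N(\sigma)$.

*Changing all marginals.* Fix $0<\lambda<1-d-\gamma$. Choose $J$ so large that, with $\tau=(1-\lambda)^J$, the distribution $p_\tau=(p-\tau q)/(1-\tau)$ is positive and satisfies $K(p_\tau)<K(P)$. Choose $L$ strictly between these two values and put $M=\lceil e^{nL}\rceil$. All limits below are for $n\to\infty$ with $\lambda,J,L$ fixed.

By rounding, $p_\tau$ is a convex combination of empirical distributions $E$ of $n$-tuples, each within $1/n$ of $p_\tau$ in every coordinate. Let $B$ be the corresponding mixture of the uniform distributions on their type classes. The class of $E$ has prior probability at least $(n+1)^{-|X|}e^{-nK(E)}$ [14, Theorem 11.1.4]. Thus all $n$ marginals of $B$ equal $p_\tau$, and

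$$B\le e^{nK(p_\tau)+o(n)}q^{\otimes n}.\tag{6}$$

The positive distribution $\pi'=(1-\tau)B+\tau q^{\otimes n}$ has all marginals equal to $p$. Change them to $P$ one at a time, treating the other $n-1$ coordinates as the second system. We obtain a positive $\pi$ with

$$f_N(\pi)<f_N(\pi'),\qquad K(\pi)\ge nK(P).\tag{7}$$

The second inequality holds because the prior is a product.

*Descending further.* Adjoin a label in $\{1,\dots,M\}$ with uniform prior, and define

$$\pi_0=\pi\otimes u_M,\qquad e_j=q^{\otimes n}\otimes1_j,\qquad\pi_j=(1-\lambda)\pi_{j-1}+\lambda e_j\quad(1\le j\le J).$$

We have $K(e_j)=\log M$. Put $\Delta_j=K(\pi_j)-\log M$, so that $\Delta_0\to\infty$ by (7). Mixing two distributions raises their mean Shannon entropy by at most $\log2$. Therefore

$$K\big((1-t)\pi_{j-1}+te_j\big)-\log M\ \ge\ (1-t)\Delta_{j-1}-\log2 .\tag{8}$$

Taking $t=\lambda$ shows by induction that every $\Delta_j\to\infty$.

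At the ME posterior on the segment $[\pi_{j-1},e_j]$, the left side of (8) is at most zero. That posterior is therefore within $o(1)$ of $e_j$, and the minimizer of $F$ on the segment is within $d+o(1)$ of $e_j$. On the other hand, $\pi_{j-1}$ gives the label $j$ probability at most $1/M$, so

$$\|\pi_j-e_j\|\ge(1-\lambda)(1-1/M).$$

Since $1-\lambda>d+\gamma$, Lemma 2(b) applies for large $n$ and yields

$$f_N(\pi_J)<\dots<f_N(\pi_0)=f_N(\pi).\tag{9}$$

*Closing the cycle.* Put $v=J/M$. By (6), $vB\le q^{\otimes n}$ for large $n$. Consider the kernel that outputs $B$ when the label is at most $J$, and $(q^{\otimes n}-vB)/(1-v)$ otherwise. It carries the prior to $q^{\otimes n}$. Under $\pi_J$ the label exceeds $J$ with probability $\tau(1-v)$, so the kernel carries $\pi_J$ to $\pi'$. Lemma 2(a) gives $f_N(\pi')\le f_N(\pi_J)$, contradicting (7) and (9). ∎

## 4 The bounds cannot be improved

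### 4.1 Equality at every distance

We first consider the $\eta$-entropies of [1] with $\eta\ne0$. They rank distributions by $R_{\eta+1}$, so they have $\gamma=\varepsilon=0$, and Lemma 3 holds with $\mu$ concentrated at $\eta+1$. Lemma 5 then excludes $\delta<1$. Thus *every $\eta\neq0$ has $\delta=1$*. Small or vanishing violations of marginal consistency, such as those computed in [11], do not persist in the worst case.

Intermediate violations also occur, and they attain both bounds.

**Theorem 3.** *For $0<t<1$ let $c=2t\log\frac{1+t}{1-t}$. The entropy*

$$S[P,q]=-K(P,q)-cK(q,P)\tag{10}$$

*satisfies the standing assumptions and has $\gamma=\varepsilon=0$ and $\delta=d=t$.*

#### Proof

The function $F$ is continuous, strictly convex, unchanged by lifts and additive on products. This gives the standing assumptions and $\gamma=\varepsilon=0$. By Theorem 1 it remains to prove $\delta\le t\le d$.

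Let $p=U(q,C)$, $\pi=U(q\otimes s,C\wedge r)$ and $p'=\pi_X$. All are positive, because $F$ is infinite on the boundary. Optimality of $\pi$ among distributions with the same marginals gives

$$\log\frac{\pi}{q\otimes s}=a(x)+b(z)+\nu(x,z),\qquad\nu=c\,\frac{q\otimes s}{\pi}.$$

Summing $\pi e^{-\nu}$ over $z$, we find

$$\log\frac{p'}q=a+\bar\nu+\text{const},\qquad\bar\nu(x)=-\log\sum_z\pi(z|x)e^{-\nu(x,z)} .$$

Jensen's inequality gives $0\le\bar\nu\le cq/p'$. Varying $\pi$ toward $p\otimes r$, and $p$ toward $p'$, gives

$$\sum a\,(p-p')\ge0,\qquad\sum\Big(\log\frac pq-\frac{cq}p\Big)(p'-p)\ge0 .$$

Consequently

$$K(p',p)+K(p,p')\le\sum\Big(\bar\nu-\frac{cq}p\Big)(p'-p)\le c,$$

because terms with $p'\ge p$ are nonpositive and each other term is at most $cq(x)$.

Let $h=\|p-p'\|$. The left side is at least $2h\log\frac{1+h}{1-h}$ [15]. Indeed, merging states according to the sign of $p'-p$ bounds it below by

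$$h\log\Big(1+\frac hy\Big)+h\log\Big(1+\frac h{1-h-y}\Big)$$

for some $0<y<1-h$, and this convex function is least at $y=(1-h)/2$. Hence $h\le t$, which proves $\delta\le t$.

For the other inequality put $t_\pm=(1\pm t)/2$. Take the prior $q=(1-\kappa,\kappa t_+,\kappa t_-)$ and the segment

$$P_v=(1-v)\,(0,t_+,t_-)+v\,\big(\kappa,(1-\kappa)t_-,(1-\kappa)t_+\big),\qquad0\le v\le1 .$$

Let $\kappa\to0$ and discard terms independent of $v$. Then $K(P_v,q)$ converges uniformly to

$$g(v)=K\big((t_+-vt,\ t_-+vt),(t_+,t_-)\big),$$

and the convex function $F(P_v,q)$ converges locally uniformly on $(0,1]$ to $g(v)-c\log v$. The first limit is minimized only at $v=0$. The second is minimized only at $v=1$, because $g'(1)=c$. The distance between the two posteriors therefore tends to $t$. ∎

The family (10) appears in the classification of Gorban, Gorban and Judge [16]. It satisfies all three axioms of [1], but it updates differently from every $\eta$-entropy, since $0<\delta<1$. The list in [1] is therefore incomplete. The derivation there treats the multiplier $\alpha_2$ as independent of $x_1$, which fails for (10).

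### 4.2 The old axiom alone is unstable

**Theorem 4.** *For every $0<\theta<1$ there is an entropy satisfying the standing assumptions with $\gamma=\delta=0$ and $\varepsilon=d=1$. For every product prior and all separate constraints on the two marginals, its joint posterior is within $2\theta$ of the product of its separate posteriors.*

#### Proof

Define

$$F(P,q)=\min\big\{(1-\theta)K(A,q)+2\theta K(B,q):\ (1-\theta)A+\theta B=P\big\},$$

where $A$ and $B$ are distributions. As a function of $P$ this is finite, convex and lower semicontinuous on a simplex, hence continuous [17, Theorem 10.2]. Replacing $q$ by $q'$ changes it by at most $2\max|\log(q/q')|$, so it is jointly continuous. Strict convexity in $(A,B)$ gives a unique optimal pair for each constraint. Lifting pairs and pushing them forward shows that $F$ is unchanged by refinements, so $\gamma=0$.

For two systems, let $(A_i,B_i)$ be the separate optimal pairs. In the joint problem, replacing $A$ and $B$ by the products of their marginals preserves the constraints and cannot raise the objective. The joint posterior is therefore

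$$(1-\theta)A_1\otimes A_2+\theta B_1\otimes B_2 .$$

Its marginals are the separate posteriors, so $\delta=0$. It differs from their product by $\theta(1-\theta)(A_1-B_1)\otimes(A_2-B_2)$, whose norm is at most $2\theta$.

Now take the uniform prior on $\{0,1,2\}$ and the constraint $\langle x\rangle=1/2$. The optimal pair is $A\propto e^{-2\beta x}$, $B\propto e^{-\beta x}$ with $\beta\neq0$. The posterior mixes two temperatures, as in superstatistics [18], and the Cauchy–Schwarz inequality gives $P(1)^2<P(0)P(2)$. The ME posterior gives equality. Thus $d>0$. Theorem 2 now forces $d=1$, and Theorem 1 forces $\varepsilon=1$. ∎

Theorems 3 and 4 show that neither $\delta$ nor $\varepsilon$ can be deleted from Theorem 1. The same is true of $\gamma$. Put $h(x)=x$ on the particular space $\{0,1\}$, extend $h$ additively to Cartesian products, and put $h=0$ on all other spaces. Then $F=K+\sum hP$ has $\varepsilon=\delta=0$ and $d>0$.

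## 5 Bayes and Jeffrey updating

The second result of [1] is that ME contains the rules of Bayes and Jeffrey. One might hope that agreement with these rules would strengthen our bounds. It does not, because *under the standing assumptions Jeffrey's rule for a positive marginal always holds to within $\gamma$*. This is a quantitative form of the known symmetry argument for that rule [19].

#### Proof

Let $q(x,y)$ be a rational prior, and let $C$ prescribe a positive marginal $P_D(x)$. The kernel that keeps $x$ and resamples $y$ from $q(y|x)$ fixes $q$. It carries every member of $C$ to Jeffrey's posterior $P^*=P_D(x)q(y|x)$. By Lemma 2(a), $P^*$ minimizes $f_N$ among the positive members of $C$.

If $\|P^*-U(q,C)\|>\gamma$, Lemma 2(b) would give a smaller value on the segment joining these two distributions. Hence $\|P^*-U(q,C)\|\le\gamma$. Continuity extends this to all priors. ∎

In particular, the entropies of Theorems 3 and 4 obey Jeffrey's rule exactly, and they give Bayes' rule in the limit where $P_D$ concentrates on the observed value.

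## 6 Conclusions

Among continuous entropies with unique maxima on finite spaces, the total violation of the three axioms is at least the distance from ME, and this bound is attained. Its proof requires no sum form for the entropy, no factorization of the joint posterior, and no experimental input.

The two independence axioms have different roles. For a coordinate invariant entropy with $\varepsilon+\delta<1$, the distance from ME is determined within a factor of two by believed independence alone. The axiom of known independence is needed only to exclude entropies at the maximal distance, and Theorem 4 shows that the old axiom, held only approximately, cannot exclude them.

All these statements concern worst cases over spaces of arbitrary size. We have not bounded the size of the system that exposes an inconsistency, and we have not treated updating rules that do not come from a ranking.
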